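# Truthful Finite-Time Tests of Experts Are Manipulable: Sharp Bounds on the Reward for Lying

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert announces a probability measure on infinite binary sequences. He faces a test that rejects only in finite time and passes the true process with probability at least $1-\varepsilon$, where $0<\varepsilon<1$. Sandroni (2004) claimed that an uninformed expert can pass any such deterministic test, on every sequence, with probability $1-\varepsilon$. The claim is false in general. I determine how strongly a test must reward lying in order to violate it. Call a test $\eta$-truthful if a false report raises an informed expert's chance of passing by at most $\eta$ times its total variation distance from the truth. For deterministic tests, the claim holds whenever $\eta<2$. At $\eta=2$, there is a deterministic test against which the uninformed expert can guarantee no positive chance of passing. Over randomized $\eta$-truthful tests, the infimum of his guarantee is exactly $\max\{0,1-\varepsilon-\eta\}$. The results place no restriction on which forecasts the test consults.

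## 1. Introduction

Alice consults an expert about a sequence of 0's and 1's that she is about to observe. The expert hands her a *theory*, that is, a probability measure on infinite sequences. He may know the process that generates the data, or he may know nothing except the test that Alice will apply. Either way, he wants to pass. The literature concentrates on the incentives of the uninformed expert and usually supposes that the informed one reports what he knows. This paper asks whether one test can expose the first expert and keep the second honest.

Foster and Vohra (1998) showed that an uninformed expert who randomizes can pass the calibration test on every sequence. Sandroni (2003) reached a similar conclusion for general tests with bounded data. Sandroni (2004) then announced an extension to all tests: if the truth passes with probability $1-\varepsilon$, an uninformed expert can escape rejection at all finite dates with probability $1-\varepsilon$, whatever the data. The argument postpones rejection for any fixed number of periods and takes a limit of the resulting randomizations. That limit, claim (4.1) in his paper, need not be countably additive, and the extension is false. Nonmanipulable tests were constructed by Dekel and Feinberg (2006) under the continuum hypothesis, and by Olszewski and Sandroni (2009) without it. Corollary 1 of the latter paper gives one that rejects in finite time.

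A reduced version of the Olszewski–Sandroni test shows the mechanism. Given a theory $P$, let $n(P)$ be the least $n$ such that $P$ gives probability at most $\varepsilon$ to the event that a first 1 occurs at date $n$ or later. Alice rejects $P$ if that event happens. Since $n(P)$ is always finite, a sufficiently late first 1 rejects any lottery over theories with probability close to one.

This test has a defect. An informed expert who risks rejection does better by pretending that the first 1 may come very late, because this raises $n(P)$. If the true process allows arbitrarily late first 1's, he has no optimal announcement at all. Alice deters the uninformed expert by giving the informed expert a reason to mislead her.

I show that the defect is unavoidable, and I measure it. Let $\eta$ bound the informed expert's gain from a lie, per unit of total variation distance between the lie and the truth. Among finite-time tests that pass the truth with probability $1-\varepsilon$:

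- If the test is deterministic and $\eta<2$, Sandroni's conclusion holds with no loss in probability (Proposition 1).
- The constant 2 cannot be improved. A deterministic test with $\eta=2$ holds the uninformed expert's guarantee to zero (Proposition 2).
- If Alice may randomize, she can push his guarantee arbitrarily close to $\max\{0,1-\varepsilon-\eta\}$, and no lower (Proposition 3).

It follows that if such a test is Borel and holds the guarantee below $1-\varepsilon$, some informed expert has no optimal announcement. This limits the use of finite-time refutation in screening contracts, as proposed by Olszewski and Sandroni (2011).

Earlier manipulability theorems for unbounded data have hypotheses of other kinds. They cover future-independent tests (Olszewski and Sandroni 2008), Borel tests of the forecasts made along the realized sequence (Shmaya 2008), and tests that accept in finite time (Olszewski and Sandroni 2009). Pomatto, Al-Najjar and Sandroni (2014) instead admit finitely additive theories. A test can have $\eta=0$ and belong to none of these families. For example, divide the sequences containing a 1 into $m\ge2$ classes by the date of the first 1 modulo $m$, and reject on the class that the theory finds least likely.

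A test with $\eta=0$ is a bounded proper scoring rule (Savage 1971), so Proposition 3 contains a minimax theorem for such rules. Grünwald and Dawid (2004) obtain minimax theorems for scoring rules from maximum entropy, under regularity conditions. Here an entropy maximizer need not exist. I replace it by a point supplied by Ekeland's (1974) principle, perturbed at random in the manner of Hannan (1957). The idea that attained suprema can replace compactness goes back to James's theorem and to Simons (1972). Gokul et al. (2026) find a different conflict between truthfulness and power, for calibration measures of sequential forecasts.

Section 2 states the results and explains them informally. Section 3 concludes, and Section 4 contains the proofs.

## 2. Model and Results

Let $\Omega=\{0,1\}^\infty$ have the product topology, and let $N=\{1,2,\dots\}$. Let $\Delta(\Omega)$ be the set of Borel probability measures on $\Omega$, with the weak topology. Write $\delta_w$ for the point mass at $w$, and
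$$d(P,Q)=\sup_E|P(E)-Q(E)|$$
for the total variation distance. Fix $\varepsilon\in(0,1)$.

**Definition 1.** A *finite-time test* is a function $T:\Omega\times\Delta(\Omega)\to[0,1]$ such that $T(\cdot,P)$ is upper semicontinuous for every $P$. It is *deterministic* if its only values are 0 and 1.

The number $T(w,P)$ is the probability that theory $P$ passes on sequence $w$. For a deterministic test, upper semicontinuity says that each rejection set is a union of cylinders. These are the functions $T_\infty$ of Sandroni (2004). To run a general finite-time test, Alice privately draws $u$ uniformly from $(0,1)$ and rejects on the open set $\{w:T(w,P)<u\}$.

If the true process is $Q$, an expert who announces $P$ passes with probability
$$U(P,Q)=\int T(w,P)\,dQ(w).$$
An honest expert passes with probability $G(Q)=U(Q,Q)$.

**Definition 2.** A test has *level $\varepsilon$* if $G(Q)\ge1-\varepsilon$ for every $Q$.

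**Definition 3.** Let $\eta\geq0$. A test is *$\eta$-truthful* if, for all $P$ and $Q$,
$$U(P,Q)\le G(Q)+\eta\,d(P,Q).$$
It is *truthful* if this holds with $\eta=0$.

In a test of level $\varepsilon$, no lie gains more than $\varepsilon$. The absolute gain can therefore be made small just by lowering the level. This is why Definition 3 compares the gain with the size of the lie.

**Definition 4.** A *strategy* is a Borel probability measure $\zeta$ on a Polish space $Z$, together with a Borel map $z\mapsto P_z\in\Delta(\Omega)$. *Rejection can be avoided with probability $q$* if some strategy satisfies
$$\int T(w,P_z)\,d\zeta(z)\ge q\quad\text{for every }w\in\Omega.\tag{2.1}$$
The *guarantee* $v(T)$ is the supremum of these $q$.

Tests need not be measurable in $P$. In general, (2.1) means that the integrand dominates a Borel function $g_w:Z\to[0,1]$ whose integral is at least $q$.

**Proposition 1.** *Let $T$ be a deterministic finite-time test of level $\varepsilon$. If $T$ is $\eta$-truthful for some $\eta<2$, then rejection can be avoided with probability $1-\varepsilon$.*

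**Proposition 2.** *There is a deterministic Borel finite-time test $T$ of level $\varepsilon$ that is 2-truthful and has $v(T)=0$.*

**Proposition 3.** *Let $\eta\ge0$. Over all $\eta$-truthful finite-time tests of level $\varepsilon$,*
$$\inf_T v(T)=\max\{0,\,1-\varepsilon-\eta\}.$$
*The infimum is the same if only Borel tests are allowed.*

**Corollary 1.** *Let $T$ be a Borel finite-time test of level $\varepsilon$. Suppose that $U(\cdot,Q)$ attains its maximum for every $Q$. Then $v(T)\ge1-\varepsilon$. If $T$ is also deterministic, rejection can be avoided with probability $1-\varepsilon$.*

The lower bounds start from one observation. Because rejection occurs in finite time, it suffices to pass on a countable dense set of sequences.

For a deterministic $\eta$-truthful test, $G$ is continuous and piecewise linear on the theories supported by a given finite set. At a concave kink, some expert gains almost two units of probability per unit of lying. So $\eta<2$ makes $G$ convex there. Convexity supplies many sets of sequences on which a single theory passes with certainty. These sets form a compact family, and on that family Sandroni's passage to the limit is valid.

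For Proposition 2, I first choose a 1-Lipschitz function to serve as $G$. I then find, for each theory, an acceptance set with exactly the prescribed probability. This set allows the first 1 only at a set of dates of density zero. No lottery over such sets covers every date with probability bounded away from zero.

For a randomized test, the probability of passing at $w$ is at least the marginal value of adding mass at $w$, less $\eta$. The uninformed expert averages this value over small random perturbations. Ekeland's principle gives a point at which all the averaged marginal values are at least $1-\varepsilon$, up to an arbitrarily small error. He announces a random perturbation of that point.

The finite-time hypothesis cannot be dropped. The global category test of Olszewski and Sandroni (2009, Theorem 1) is deterministic and has $G\equiv1$, so it is truthful. It uses the entire infinite sequence, and every strategy fails it with probability one on a comeager set.

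## 3. Conclusion

Sandroni's impossibility claim holds for deterministic finite-time tests that give informed experts no reason to lie. It survives every uniform bound on the reward below two units of probability per unit of lying, and it fails completely at two. Randomization lets Alice trade the two incentive problems against each other, at a rate of exactly one for one. The test in Proposition 2 makes the uninformed expert's chance of passing arbitrarily small on suitable histories. I leave open whether a deterministic 2-truthful finite-time test can make it zero on a comeager set.

## 4. Proofs

Fix a dense set $W=\{w^1,w^2,\dots\}$ of distinct sequences. For $F\subseteq W$, let $\Delta(F)$ be the set of theories that give $F$ probability one. Let $C_i$ be the cylinder on which the first 1 occurs at date $i$, and fix $\bar w^i\in C_i$.

Since tests take values in $[0,1]$,
$$|U(P,Q)-G(P)|\le d(P,Q).\tag{4.1}$$

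**Lemma 1.** *For a finite-time test, a strategy that satisfies the inequality in (2.1) at every $w\in W$ satisfies it at every $w\in\Omega$.*

**Proof.** Choose $w^{i_k}\to w$ and put $g_w=\limsup_k g_{w^{i_k}}$. Upper semicontinuity gives $g_w(z)\le T(w,P_z)$. The reverse Fatou lemma gives $\int g_w\,d\zeta\ge q$. ∎

**Lemma 2.** *If $T$ is $\eta$-truthful, then $|G(P)-G(Q)|\le(1+\eta)\,d(P,Q)$.*

**Proof.** By (4.1), $G(P)\le U(P,Q)+d(P,Q)\le G(Q)+(1+\eta)d(P,Q)$. Now exchange $P$ and $Q$. ∎

### 4.1. Proof of Proposition 1

Let $F\subset W$ be finite, with at least two elements. For $Q\in\Delta(F)$, put $A_Q=\{w\in F:T(w,Q)=1\}$, so that $G(Q)=Q(A_Q)$.

Call $Q$ *regular* if distinct subsets of $F$ have distinct $Q$-probabilities. A regular theory has full support in $F$. The regular theories are what remains of $\Delta(F)$ after removing finitely many hyperplanes of its affine hull, namely the nonempty sets $\{Q:Q(A)=Q(B)\}$ with $A\ne B$. They are therefore dense. Because $G$ is continuous, $A_Q$ is locally constant on the regular theories.

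**Lemma 3.** *If $P\in\Delta(F)$ is regular, then $G(Q)\ge Q(A_P)$ for every $Q\in\Delta(F)$.*

**Proof.** By continuity, it suffices to treat a dense set of $Q$. Take $Q$ regular and such that no point of the segment $[P,Q]$ lies on two distinct hyperplanes. The second requirement excludes only finitely many proper affine subspaces, each spanned by $P$ and an intersection of two hyperplanes.

The segment crosses the hyperplanes at finitely many points, and $G$ is affine between crossings. Let $Q_0$ be a crossing. It has full support in $F$. The hyperplane through $Q_0$ divides a small ball around $Q_0$ into two open halves of regular theories. Let $A$ and $B$ be the acceptance sets on these halves.

If $A=B$, then $G$ is affine on the ball. If $A\ne B$, continuity gives $Q_0(A)=Q_0(B)$, so the hyperplane is $\{Q':Q'(A)=Q'(B)\}$. Hence $G(Q')$ equals $\max\{Q'(A),Q'(B)\}$ throughout the ball, or it equals $\min\{Q'(A),Q'(B)\}$ throughout the ball.

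Suppose that it equals the minimum. Since $Q_0$ has full support and $Q_0(A)=Q_0(B)$, there are $a\in A\setminus B$ and $b\in B\setminus A$. Put $Q_t=Q_0+t(\delta_a-\delta_b)$, so that $Q_t(A)-Q_t(B)=2t$. For small $t,u>0$, we have $A_{Q_t}=B$ and $A_{Q_{-u}}=A$. Therefore
$$2t=U(Q_{-u},Q_t)-G(Q_t)\le\eta(t+u).$$
Letting $u\downarrow0$ contradicts $\eta<2$.

Thus $G$ is convex along the segment. Near $P$ it agrees with the affine function $Q'\mapsto Q'(A_P)$, so $G(Q)\ge Q(A_P)$. ∎

Call $A\subseteq W$ *safe* if $G(Q)=1$ for every finitely supported $Q\in\Delta(A)$. A set is safe exactly when all its finite subsets are safe. So the family $Z$ of safe sets is a closed, hence compact, subset of $\{0,1\}^W$.

Let $F_n=\{w^1,\dots,w^n\}$, with $n\ge2$. If $P\in\Delta(F_n)$ is regular, then $A_P$ is safe by Lemma 3, and $P(A_P)\ge1-\varepsilon$. By density,
$$\max\{P(A):A\subseteq F_n\text{ safe}\}\ge1-\varepsilon\quad\text{for every }P\in\Delta(F_n).$$
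The minimax theorem for finite games gives a lottery $\zeta_n$ over safe sets with $\zeta_n\{A:w\in A\}\ge1-\varepsilon$ for all $w\in F_n$.

Since $Z$ is compact and metrizable, a subsequence of $(\zeta_n)$ converges weakly to a Borel probability measure $\zeta$ on $Z$. Each set $\{A:w\in A\}$ is both open and closed. Hence
$$\zeta\{A:w\in A\}\ge1-\varepsilon\quad\text{for every }w\in W.$$

On drawing a nonempty $A$, the expert announces the theory $P_A$ proportional to $\sum_{w^i\in A}2^{-i}\delta_{w^i}$. On drawing the empty set, he announces $\delta_{w^1}$. For nonempty $A$, the theory $P_A$ is a $d$-limit of finitely supported theories on $A$, so Lemma 2 gives $G(P_A)=1$. Every point of $A$ is an atom of $P_A$, so $T(w,P_A)=1$ for all $w\in A$.

The functions $g_w(A)=1\{w\in A\}$ thus verify (2.1) on $W$ with $q=1-\varepsilon$. Lemma 1 completes the proof. ∎

### 4.2. Proof of Proposition 2

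Fix an integer $m\ge1/\varepsilon$, and let $M=\{m,2m,3m,\dots\}$. Given $P$, put $x_i=P(C_i)$. List the dates $i$ with $x_i>0$ in decreasing order of $x_i$, with earlier dates first among ties. Let $i(j)$ be the date of rank $j$, and let $y_j=x_{i(j)}$. If the list has fewer than $j$ entries, put $y_j=0$. Write $x(A)=\sum_{i\in A}x_i$ and $y(R)=\sum_{j\in R}y_j$.

Define
$$R_n=\{j\in M:j\le n/2\}\cup\{j:j>n\},\qquad L(P)=\inf_{n\in N}y(R_n).$$
The number $L(P)$ will be the probability of rejecting an honest expert. We have $y(R_n)\to y(M)$. Also, $y_{km}$ is at most the average of $y_{(k-1)m+1},\dots,y_{km}$. Hence
$$L(P)\le y(M)\le1/m\le\varepsilon.\tag{4.2}$$

**Lemma 4.** $|L(P)-L(P')|\le d(P,P')$.

**Proof.** Let $x',y'$ correspond to $P'$. Let $x''=\max\{x,x'\}$ coordinatewise, and let $y''$ be its decreasing rearrangement. Then $y''\ge y$ and $y''\ge y'$. For every $R\subseteq N$,
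$$y(R)-y'(R)\le\sum_j(y''_j-y'_j)=\sum_i(x_i-x'_i)^+\le d(P,P').$$
Apply this to each $R_n$, take infima, and exchange $P$ and $P'$. ∎

**Lemma 5.** *For every $P$, there is a set $A(P)\subseteq N$ of asymptotic density zero with $x(N\setminus A(P))=L(P)$. It can be chosen as a Borel function of $P$.*

**Proof.** If the infimum defining $L(P)$ is attained, let $n$ be the least minimizer. The finite set $\{i(j):j\notin R_n,\ y_j>0\}$ has the required property.

Otherwise, $L(P)=y(M)<y(R_n)$ for every $n$. Then every $y_j$ is positive, since a finite list would give $y(R_n)=y(M)$ for large $n$. Put $\tau_n=\sum_{j>n}y_j$. The inequality $y(R_n)>y(M)$ gives
$$\tau_n>y\big(M\cap(n/2,n]\big)\ge\Big(\frac n{2m}-1\Big)y_n.$$
Therefore
$$\tau_n/y_n\to\infty.\tag{4.3}$$
We need a set $A$ of density zero with $x(A)=y(N\setminus M)$.

*Step 1: sparse sets of dates.* For $t\in N$, let $M_t$ be the set of odd multiples of $m2^{t-1}$. These sets are disjoint subsets of $M$. Fix $t$ and put $s=m4^t$. Each interval of ranks $I_k=((k-1)s,ks]$ contains exactly $2^t$ members of $M_t$. Among them, let $j_k$ be the one whose date $i(j_k)$ is latest. Put $B_t=\{i(j_k):k\in N\}$.

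If $i(j_k)\le K$, then all $2^t$ dates with ranks in $I_k\cap M_t$ are at most $K$. Different intervals give different dates, so
$$|B_t\cap[1,K]|\le2^{-t}K\quad\text{for every }K.\tag{4.4}$$

*Step 2: each $B_t$ can supply any small amount of probability.* Keep $t$ fixed and put $a_k=y_{j_k}$. By monotonicity, $a_l\ge y(I_{l+1})/s$. With $n=(k-1)s+1$, it follows that
$$\sum_{l>k}a_l\ \ge\ \frac{\tau_{(k+1)s}}s\ \ge\ \frac{\tau_n}s-2y_n.$$
By (4.3), the right side is at least $y_n\ge a_k$ for large $k$. Let $k_t$ be the least integer such that $a_k\le\sum_{l>k}a_l$ for all $k\ge k_t$. Put $\rho_t=a_{k_t}>0$.

Now use the greedy procedure of Kakeya (1914). Start with a remainder $r\in[0,\rho_t]$. For $k=k_t,k_t+1,\dots$, select the date $i(j_k)$ and subtract $a_k$ whenever $a_k$ does not exceed the remainder. Before step $k$, the remainder is at most $\sum_{l\ge k}a_l$. This holds initially, and a selection preserves it. After a step without selection, the remainder is less than $a_k\le\sum_{l>k}a_l$, so it holds again. The remainder therefore tends to zero.

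*Step 3: assembling the set.* Let $A_0=\{i(j):j\le J,\ j\notin M\}$, with $J$ the least integer such that
$$r_1=y(N\setminus M)-x(A_0)\le\rho_1.$$
Given $r_t\in[0,\rho_t]$, run the procedure in $B_t$ until the remainder is at most $\min\{\rho_{t+1},2^{-t}\}$. Let $A_t\subseteq B_t$ be the finite set selected, and let $r_{t+1}$ be the remainder.

The sets $A_0,A_1,\dots$ are disjoint and $r_t\to0$. Their union $A$ therefore satisfies $x(A)=y(N\setminus M)$. By (4.4), for every $t_0$,
$$\frac{|A\cap[1,K]|}K\le\frac1K\sum_{t\le t_0}|A_t|+2^{-t_0}.$$
So $A$ has density zero.

The distinction between the two cases is Borel in $P$. Every later choice takes the least integer satisfying a Borel condition. Hence $A(P)$ is a Borel function of $P$. ∎

Let $T$ reject $P$ exactly on the open set $\bigcup_{i\notin A(P)}C_i$. This is a deterministic Borel finite-time test with $G=1-L$. It has level $\varepsilon$ by (4.2). By (4.1) and Lemma 4,
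$$U(P,Q)\le G(P)+d(P,Q)\le G(Q)+2d(P,Q),$$
so it is 2-truthful. For any strategy, dominated convergence gives
$$\frac1K\sum_{i\le K}\int T(\bar w^i,P_z)\,d\zeta(z)=\int\frac{|A(P_z)\cap[1,K]|}K\,d\zeta(z)\longrightarrow0.$$
Thus $v(T)=0$. ∎

### 4.3. Proof of Proposition 3

**Lower bound.** I use the following form of Ekeland's (1974) principle. If $\Phi$ is continuous and bounded below on a nonempty complete metric space, and $\gamma>0$, then some point $\bar x$ satisfies $\Phi(x)\ge\Phi(\bar x)-\gamma\operatorname{dist}(x,\bar x)$ for all $x$.

Let $X$ be the set of nonnegative summable sequences, with the $\ell^1$ norm $|\cdot|$ and unit vectors $e_i$. It is complete. For $x\ne0$, put
$$P_x=\frac1{|x|}\sum_ix_i\delta_{w^i},\qquad H(x)=|x|\,G(P_x),$$
and let $H(0)=0$. Then $(1-\varepsilon)|x|\le H(x)\le|x|$, and $H$ is continuous by Lemma 2.

Take $x\ne0$ and $h>0$, and let $x'=x+he_i$. Then $d(P_{x'},P_x)\le h/(|x|+h)$. Since $T$ is $\eta$-truthful,
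$$H(x')=|x|\,U(P_{x'},P_x)+h\,T(w^i,P_{x'})\le H(x)+\eta h+h\,T(w^i,P_{x'}).$$
Equivalently,
$$T(w^i,P_{x+he_i})\ge\frac{H(x+he_i)-H(x)}h-\eta.\tag{4.5}$$

Let $\xi=(\xi_1,\xi_2,\dots)$ have independent coordinates, with $\xi_i$ uniform on $(0,2^{-i})$. Define
$$\Phi(x)=E\,H(x+\xi)-(1-\varepsilon)|x|.$$
This function is nonnegative, and it is continuous by dominated convergence. Fix $\gamma\in(0,1)$ and take $\bar x$ from Ekeland's principle. Comparing $\bar x$ with $\bar x+he_i$ gives
$$E\big[H(\bar x+\xi+he_i)-H(\bar x+\xi)\big]\ge(1-\varepsilon-\gamma)h\quad\text{for all }i\text{ and }h>0.\tag{4.6}$$

The expert draws $\xi$ and announces $P_{\bar x+\xi}$. To evaluate this strategy at $w^i$, put $h=\gamma2^{-i}$. For $x\in X$ with $x_i>h$, let
$$\varphi(x)=\max\Big\{0,\ \frac{H(x)-H(x-he_i)}h-\eta\Big\},$$
and let $\varphi(x)=0$ otherwise. This function is Borel. By (4.5), $0\le\varphi(x)\le T(w^i,P_x)\le1$ for $x\ne0$. By (4.6),
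$$E\,\varphi(\bar x+\xi+he_i)\ge1-\varepsilon-\eta-\gamma.$$
The laws of $\xi$ and $\xi+he_i$ are at total variation distance $\gamma$. Hence
$$E\,\varphi(\bar x+\xi)\ge1-\varepsilon-\eta-2\gamma.$$
The strategy does not depend on $i$. By Lemma 1, rejection can be avoided with probability $1-\varepsilon-\eta-2\gamma$. Letting $\gamma\downarrow0$ gives $v(T)\ge1-\varepsilon-\eta$.

**Upper bound.** An $\eta$-truthful test remains so when $\eta$ increases, so it suffices to treat $\eta\le1-\varepsilon$. Fix $\gamma\in(0,\varepsilon]$. Let $O_P=\bigcup_{i\ge n}C_i$, where $n$ is the least integer for which this set has $P$-probability at most $\gamma$. Define
$$T(w,P)=1-\varepsilon+\eta\big(P(O_P)-1\{w\in O_P\}\big).$$
This function is Borel and takes values in $[0,1]$. It is a finite-time test because $O_P$ is open. It has $G\equiv1-\varepsilon$, and
$$U(P,Q)-G(Q)=\eta\big(P(O_P)-Q(O_P)\big)\le\eta\,d(P,Q).$$
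For each $P$, we have $T(\bar w^i,P)\le1-\varepsilon-\eta+\gamma$ for all large $i$. The reverse Fatou lemma gives $v(T)\le1-\varepsilon-\eta+\gamma$. Since $\gamma$ can be arbitrarily small, the proof is complete. ∎

**Remark 1.** For truthful randomized tests, the probability $1-\varepsilon$ itself may be out of reach. Let $\varepsilon\le1/4$, let $w_1$ be the first outcome, and let $p$ be the announced probability that $w_1=1$. Reject with probability $4\varepsilon(w_1-p)^2$ if $p<1/2$, and with probability $2\varepsilon(1-w_1)$ otherwise.

If the true probability is $q$, honesty gives rejection probability $\min\{4\varepsilon q(1-q),\,2\varepsilon(1-q)\}\le\varepsilon$, and no report gives less. The rejection probabilities after the two outcomes sum to more than $2\varepsilon$ when $p<1/2$, and to exactly $2\varepsilon$ otherwise. A strategy that held both expectations to $\varepsilon$ would therefore announce $p\ge1/2$ almost surely. But it would then be rejected with probability $2\varepsilon$ after a 0.

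**Remark 2.** Sandroni (2004) notes that restricting the permitted theories may overturn his conclusion. The lower bound in Proposition 3 survives restriction to any nonempty class $\Lambda$ closed under countable mixtures, such as the stationary or the exchangeable processes. Require Definitions 2 and 3 only within $\Lambda$. In the proof, replace $(\delta_{w^i})$ by a weakly dense sequence $(Q^i)$ in $\Lambda$, and $T(w^i,P)$ by $U(P,Q^i)$. The argument of Lemma 1 still applies, because $U(P,\cdot)$ is weakly upper semicontinuous. The resulting strategy announces only members of $\Lambda$. It passes with probability at least $1-\varepsilon-\eta-2\gamma$ under every process in $\Lambda$.

### 4.4. Proof of Corollary 1

Let $V(Q)=\max_PU(P,Q)$. The space $(\Delta(W),d)$ is Polish, $V$ is 1-Lipschitz on it, and $U$ is Borel on $\Delta(\Omega)\times\Delta(W)$. So the set of pairs $(P,Q)$ in this product with $U(P,Q)=V(Q)$ is Borel. By the Jankov–von Neumann theorem (Kechris 1995, Theorem 18.1), a Borel relation between Polish spaces with nonempty sections has a universally measurable selection. Choose an optimal announcement $\beta(Q)$ in this way on $\Delta(W)$, and arbitrarily elsewhere.

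Put $T^*(w,Q)=T(w,\beta(Q))$. This is a finite-time test, and it is deterministic if $T$ is. It has level $\varepsilon$ because $V\ge G$. It is truthful because
$$U(\beta(P),Q)\le V(Q)=U(\beta(Q),Q).$$

Apply Proposition 3 to $T^*$, or Proposition 1 in the deterministic case. Both proofs produce Borel maps $z\mapsto P_z$ into $(\Delta(W),d)$. The map $z\mapsto\beta(P_z)$ therefore agrees with a Borel map outside a $\zeta$-null set. This gives a strategy with the same passing probabilities against $T$. ∎
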